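# Sharp minima beyond the noise threshold: exact recovery in a short list

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sharp minimizer can be recovered from persistently perturbed gradients when the noise level $\delta$ is below the sharpness modulus $\sigma$. We ask what the gradients still determine when $\delta\ge\sigma$. For composite convex problems, we show that the exact minimizer can be confined to a list of dimension-independent length if and only if $\delta<\sqrt2\,\sigma$. The shortest possible length is $2\sigma^2/(2\sigma^2-\delta^2)$, up to an absolute factor. At each fixed noise level in this range, such a list is obtained with an accelerated number of gradient evaluations, whose order is optimal.

*Keywords:* Inexact gradients, Sharp minima, Finite termination, List decoding

## 1. Introduction

Consider the composite problem
$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x),\tag{1}$$
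where $f$ is convex with $L$-Lipschitz gradient and $h$ is proper, closed and convex. We assume that $F$ has a sharp minimizer $x^*$ of modulus $\sigma>0$:
$$F(x)\ge F^*+\sigma\|x-x^*\|\qquad\forall x.\tag{2}$$
The function $f$ is accessible only through a map $g$ that satisfies
$$\|g(x)-\nabla f(x)\|\le\delta\qquad\forall x\in\operatorname{dom}h.\tag{3}$$

Polyak [10] and Nedić and Bertsekas [6] showed that subgradient methods converge to sharp minima under persistent noise $\delta<\sigma$. Pătraşcu [8] obtained finite termination of the inexact proximal gradient method for $\delta<\sigma/5$. Pătraşcu and Irofti [9] reached the threshold $\sigma$ for the proximal point algorithm, with errors measured in the gradient of the Moreau envelope. No method that returns one point can do better: for $\delta=\sigma$, the two problems $\min_{|x|\le1}\pm\sigma x$ share the oracle $g=0$.

This example, however, leaves only two possibilities. We therefore ask: *when $\delta\ge\sigma$, how many points must a method return to be sure that one of them is exactly $x^*$?* Given a short list, a few exact values of $F$ would finish the computation. We prove that, uniformly in the dimension, the optimal length is
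$$2\ \text{ if }1\le\frac\delta\sigma<\frac2{\sqrt3},\qquad \Theta\Big(\frac{2\sigma^2}{2\sigma^2-\delta^2}\Big)\ \text{ if }1\le\frac\delta\sigma<\sqrt2,\qquad\infty\ \text{ if }\frac\delta\sigma\ge\sqrt2 .$$

For linear $f$, the question reduces to a packing bound of Rankin [11], the Euclidean counterpart of the Johnson bound in coding theory. For nonlinear $f$, the vectors to be packed are gradients at different points, and (3) does not place them in a common ball. Our main task is to overcome this. Lists of solutions have been used when most stochastic samples are outliers [2, 3]. Those works give approximate solutions under different noise models. We know of no earlier exact recovery guarantee under (2)–(3) with $\delta\ge\sigma$.

**Notations and preliminaries.** A *method* is deterministic and knows $h,L,\sigma,\delta$, a point $x^0\in\operatorname{dom}h$ and a bound $R\ge\|x^0-x^*\|$. We count only its calls to $g$. Until Corollary 11 we normalize $\sigma=1$. Unless stated otherwise,
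$$1\le\delta<\sqrt2,\qquad\eta:=\sqrt2-\delta .$$

A *measure* is a finitely supported probability measure. For independent $X\sim\lambda$ and $X'\sim\mu$, put
$$y_\lambda=\mathbf EX,\quad h_\lambda=\mathbf Eh(X),\quad r(\lambda)=\mathbf E\|X-y_\lambda\|,\quad d(\lambda,\mu)=\mathbf E\|X-X'\|,$$
$$d(x,\lambda)=\mathbf E\|X-x\|,\qquad\kappa(\lambda)=\delta\,r(\lambda)-d(\lambda,\lambda).$$
We use the Dunkl–Williams inequality [4] for nonzero Euclidean vectors:
$$\|a-b\|\ge\frac{\|a\|+\|b\|}2\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|.\tag{4}$$
If $m$ points $p_i$ at mutual distances at least $2$ lie in a ball of radius $\rho<\sqrt2$, then $4m(m-1)\le\sum_{i,j}\|p_i-p_j\|^2\le2m^2\rho^2$. This gives Rankin's bound
$$m\le2/(2-\rho^2).\tag{5}$$

## 2. Competing sharp minimizers

We call $x\in\operatorname{dom}h$ a *vertex with slope $p$* if
$$h(z)-h(x)+\langle p,z-x\rangle\ge\|z-x\|\qquad\forall z.$$
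Adding two such inequalities shows that slopes of distinct vertices are at distance at least $2$. Part (i) below is the familiar first-order form of sharpness, see [1].

**Lemma 1.** *Let $\lambda$ be a measure on $\operatorname{dom}h$. For $z\in\operatorname{dom}h$ define*
$$s(z,\lambda)=\langle g(y_\lambda),y_\lambda-z\rangle+\delta\|y_\lambda-z\|+h_\lambda-h(z)-d(z,\lambda).$$
*Then $\mathbf E_\lambda s(X,\lambda)=\kappa(\lambda)$, and:*

*(i) $x^*$ is a vertex with slope $\nabla f(x^*)$;*

*(ii) $f(y_\lambda)+h_\lambda-F^*\ge d(x^*,\lambda)$;*

*(iii) $s(z,\lambda)\ge f(y_\lambda)+h_\lambda-F(z)-d(z,\lambda)\ge-2(F(z)-F^*)$.*

*Proof.* The identity is immediate. For (i), apply (2) at $x^*+t(z-x^*)$, use the convexity of $h$, divide by $t$ and let $t\downarrow0$. For (ii), average (i) over $z\sim\lambda$ and use $f(y_\lambda)\ge f(x^*)+\langle\nabla f(x^*),y_\lambda-x^*\rangle$.

The first inequality in (iii) follows from $f(y_\lambda)-f(z)\le\langle\nabla f(y_\lambda),y_\lambda-z\rangle$ and (3). The second follows from (ii) and
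$$d(z,\lambda)-d(x^*,\lambda)\le\|z-x^*\|\le F(z)-F^*.\qquad\square$$

Thus, if $\kappa(\lambda)<0$, a single call at $y_\lambda$ rules out a point in the support of $\lambda$. We next describe the large sets that carry no such measure.

A finite set is *blunt* if, for one of its points $z$, some convex combination of the unit vectors from $z$ to the other points has norm at most $0.4$. A set is *$q$-regular* if it has $q$ points whose mutual distances agree within a factor $1+1/q$.

**Lemma 2.** *(i) For each $q\ge2$ there is $N(q)$, independent of $n$, such that every finite set of at least $N(q)$ points is blunt or has a $q$-regular subset.*

*(ii) A blunt set with mutual distances at least $\Delta$ carries a measure with $\kappa\le-\Delta/20000$.*

*(iii) Let $K=N(\lceil10/\eta\rceil)$. Any $K$ points at mutual distances at least $\Delta$ carry a measure with $\kappa\le-\eta\Delta/20000$.*

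*Proof.* (i) Colour pairs of points by their approximate distance. Ramsey's theorem gives $q_1$ such that any $q_1$ points whose distances agree within a factor $1000$ contain a $q$-regular set. Put $N(q)=2q_1^{577}$. Suppose that $T_0$ has at least $N(q)$ points and violates both alternatives.

If $T_i\subset T_0$ has diameter $D_i>0$, a maximal $D_i/1000$-separated subset of $T_i$ has fewer than $q_1$ points. Hence there are sets $T_0\supset\dots\supset T_{577}$ with $|T_{i+1}|\ge|T_i|/q_1$ and $0<D_{i+1}\le D_i/500$. Choose $z\in T_{577}$ and $z_i\in T_i$ with $\|z_i-z\|\ge D_i/2$, and let $u_i$ be the unit vector from $z$ to $z_i$.

The unit vector from $z_i$ to $z$ is $-u_i$. For $j<i$, the unit vector from $z_i$ to $z_j$ is within $0.008$ of $u_j$, by (4). Since $T_0$ is not blunt, every $v\in\operatorname{conv}\{u_j:j<i\}$ satisfies $\|\frac23v-\frac13u_i\|>0.39$. Squaring gives $\langle v,v-u_i\rangle>1/12$, and therefore
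$$\|v+(u_i-v)/48\|^2\le\|v\|^2-1/576 .$$
Starting at $v=u_0$ and making this update for $i=1,\dots,577$ gives a negative squared norm, a contradiction.

(ii) Let $\omega_j$ be the weights of the convex combination, attached to points $z_j$, and let $b=\Delta/200$. Put mass $b\omega_j/\|z_j-z\|$ at $z_j$ and the remaining mass, at least $0.995$, at $z$. Then
$$d(\lambda,\lambda)\ge1.99b,\qquad r(\lambda)\le\mathbf E\|X-z\|+\|y_\lambda-z\|\le1.4b,$$
so $\kappa(\lambda)\le-0.01b$.

(iii) By (i) and (ii), we may assume that there is a $q$-regular subset with $q\ge10/\eta$. Let $\Delta'\ge\Delta$ be its least distance and $\lambda$ its uniform measure. Then $d(\lambda,\lambda)\ge(1-1/q)\Delta'$ and $r(\lambda)\le(1+1/q)\Delta'/\sqrt2$. Hence $\kappa(\lambda)\le(2/q-\eta/\sqrt2)\Delta'\le-\eta\Delta/2$. $\square$

**Lemma 3.** *For each $\tau\in(0,1/4]$ there is $M$, independent of $n$ and $\delta$, with the following property. Suppose that $S$ is finite, $|S|\ge M$, and $\kappa\ge0$ for all measures on $S$. Then, after a translation and a dilation:*

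*(i) $S$ has centroid $0$ and $3/4\le\|x\|\le5/4$ for all $x\in S$;*

*(ii) for every unit vector $v$, at most $M$ points of $S$ satisfy $|\langle x,v\rangle|>\tau\|x\|$.*

*Proof.* Here $o(1)$ refers to $q\to\infty$ and is uniform in all other data. Let $P\subset S$ be $q$-regular, with centroid $c_P$ and variance $\rho_P^2$. We claim that
$$\|x-c_P\|=(1+o(1))\rho_P\qquad\forall x\in S.\tag{6}$$
Normalize $c_P=0$ and $\rho_P=1$, and let $X,X'$ be independent and uniform on $P$. Since $\mathbf E\|X-X'\|^2=2$, the distances in $P$ are $\sqrt2+o(1)$. Since $\|p\|^2+1=\mathbf E\|p-X\|^2$, the norms in $P$ are $1+o(1)$. Consequently $\|\mathbf EXX^T\|_F^2=\mathbf E\langle X,X'\rangle^2=o(1)$.

Write $t=\|x\|$. It follows that $\mathbf E\big|\|X-x\|^2-(1+t^2)\big|=o(1)(1+t)$, and thus $\mathbf E\|X-x\|\ge\sqrt{1+t^2}-o(1)$. Let $\lambda$ mix the uniform measure on $P$ with mass $a<1$ at $x$. Then
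$$d(\lambda,\lambda)\ge(1-a)\big[(1-a)\sqrt2+2a\sqrt{1+t^2}-o(1)\big],\qquad r(\lambda)\le(1-a)\big[\sqrt{1+a^2t^2}+at\big].$$
The hypothesis gives $d(\lambda,\lambda)\le\sqrt2\,r(\lambda)$, so
$$a\big(\sqrt{2+2t^2}-1-t\big)\le a^2t^2/2+o(1).$$
Take $b=\sqrt{2+2t^2}/(1+t)-1\in[0,\sqrt2-1]$ and $a=b/(1+t)$. We obtain $b^2\le b^2/2+o(1)$. As $(1+b)^2=1+\big(\frac{1-t}{1+t}\big)^2$, this proves (6).

No subset of $S$ is blunt, by Lemma 2(ii), so any $N(q)$ points of $S$ contain a $q$-regular set. Fix one such set $P$, normalized as above, and let $\theta=\tau/4$. Suppose that $N(q)$ points satisfy $\langle x,v\rangle\ge\theta$ for some unit $v$. These points satisfy $\|x-\theta v\|^2\le1-\theta^2+o(1)$, so they contain a $q$-regular $P'$ with $\rho_{P'}^2\le1-\theta^2+o(1)$. But (6) for $P'$ gives
$$1\le\mathbf E\|X-c_{P'}\|^2=(1+o(1))\rho_{P'}^2 .$$
Fix $q=q(\tau)$ so large that this is a contradiction and that $|\|x\|-1|\le\theta$ on $S$.

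Take $M=\lceil2N(q)/\theta\rceil$. The centroid of $S$ then has norm at most $\theta+2N(q)/|S|\le2\theta$. After moving it to $0$, we have $|\|x\|-1|\le3\theta$ on $S$, and $|\langle x,v\rangle|\le3\theta\le\tau\|x\|$ for all but $2N(q)$ points. $\square$

To obtain the right dependence on $\eta$, we compare the answers at different barycenters. We say that $x$ is *compatible* with the values of $g$ on a set $Q$ if there is a differentiable convex $\tilde f$ such that $\|g-\nabla\tilde f\|\le\delta$ on $Q$ and $x$ is a sharp minimizer of $\tilde f+h$ with modulus $1$. The true minimizer is always compatible.

**Lemma 4.** *Let all points of $S=\{x_1,\dots,x_m\}$ be compatible with $g$ on $Q$, and let $\mu$ be a measure on $S$ with $y_\mu\in Q$. Then there are numbers $\psi_i\ge0$ such that:*

*(i) $\sum_i\mu_i\psi_i\le\kappa(\mu)$;*

*(ii) if $\nu$ is a measure on $S$, $\lambda=(\mu+\nu)/2$ and $y_\lambda\in Q$, then*
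$$\delta\,\Gamma(\nu)\le\sum_i\nu_i\psi_i+\kappa(\nu)+2\kappa(\lambda),$$
*where $\Gamma(\nu)=\mathbf E_\nu\big[\|X-y_\nu\|+\|X-y_\lambda\|-\|2X-y_\nu-y_\lambda\|\big]$.*

*Proof.* Let $f_i$ witness the compatibility of $x_i$, normalized by $f_i(x_i)+h(x_i)=0$. Put $\psi_i=f_i(y_\mu)+h_\mu-d(x_i,\mu)$. The proof of Lemma 1 applies to $f_i$ and gives $0\le\psi_i\le s(x_i,\mu)$. This proves (i).

For (ii), write $y=y_\lambda$. By convexity,
$$f_i(y)\le f_i(y_\mu)+\langle\nabla f_i(y),y-y_\mu\rangle,\qquad f_i(y)\le-h(x_i)+\langle\nabla f_i(y),y-x_i\rangle .$$
Add these with weights $\nu_i$ and $2\nu_i+\mu_i$, and sum over $i$. On the left use $f_i(y)\ge d(x_i,\lambda)-h_\lambda$, from Lemma 1(ii). The terms in $h$ equal $-4h_\lambda$ on both sides, and we get
$$2d(\nu,\lambda)+2d(\lambda,\lambda)\le\sum_i\nu_i\psi_i+d(\nu,\mu)+\sum_i\langle\nabla f_i(y),v_i\rangle,$$
where $v_i=\nu_i(y+y_\nu-2x_i)+\mu_i(y-x_i)$. Since $\sum_iv_i=0$, we may subtract $g(y)$ from every gradient. The last sum is therefore at most
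$$\delta\sum_i\|v_i\|=\delta\big[r(\nu)+2r(\lambda)-\Gamma(\nu)\big].$$
It remains to use $2d(\nu,\lambda)-d(\nu,\mu)=d(\nu,\nu)$. $\square$

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every set $S\subset\operatorname{dom}h$ of $m>C/\eta$ points there is $Q\subset\operatorname{conv}S$, with $|Q|\le2^m$, such that some point of $S$ is incompatible with $g$ on $Q$, whatever the values of $g$. If $\delta<2/\sqrt3$, the same holds for $m=3$.*

*Proof.* If a measure $\lambda$ on $S$ has $\kappa(\lambda)<0$, take $Q=\{y_\lambda\}$ and use Lemma 4(i). Otherwise, let $\mu$ be uniform on $S$. Let $Q$ consist of the points $(y_\mu+y_\nu)/2$, where $\nu$ is uniform on a nonempty subset of $S$. We assume that all points are compatible and prove that $m\le C/\eta$.

Let $k\ge2$ be an absolute integer, chosen below, and take $M$ from Lemma 3 with $\tau=1/(2k)$. Since $\eta<1$, we may assume that $m\ge2^kM$. Normalize $S$ as in Lemma 3. The inequalities of Lemma 4 remain valid once the $\psi_i$ are rescaled. Put
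$$\Phi(\lambda)=\|\mathbf E_\lambda XX^T\|_F^2=\mathbf E_{\lambda\otimes\lambda}\langle X,X'\rangle^2 .$$
This is a convex function of $\lambda$.

*Step 1: an upper bound on $\kappa$.* Suppose that $\|y_\lambda\|\le1/4$. Let $Y=X-y_\lambda$, $U=Y/\|Y\|$ and $t=\langle U,U'\rangle$, where primes denote independent copies. We have $\mathbf E[\|Y\|t]=\langle\mathbf EY,\mathbf EU'\rangle=0$. By (4), symmetry, and the inequality $\sqrt{1-t}\ge1-t/2-t^2/2$ on $[-1,1]$,
$$d(\lambda,\lambda)\ge\mathbf E\big[\|Y\|\,\|U-U'\|\big]\ge\sqrt2\,r(\lambda)-\tfrac1{\sqrt2}\mathbf E\big[\|Y\|t^2\big].\tag{7}$$
Since $\|Y\|\ge1/2$ and $\mathbf EYY^T\preceq\mathbf EXX^T$, we have $\mathbf E[\|Y\|t^2]\le8\mathbf E\langle Y,Y'\rangle^2\le8\Phi(\lambda)$. Thus
$$\kappa(\lambda)\le6\Phi(\lambda)-\eta/2\qquad\text{if }\|y_\lambda\|\le1/4.\tag{8}$$
If $\|y_\lambda\|>1/4$, then $\Phi(\lambda)\ge\|y_\lambda\|^4>1/256$ and $\kappa(\lambda)<2$. So $\kappa\le512\Phi$ for all measures on $S$.

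*Step 2: a lower bound on $\Gamma$.* Let $b=y_\nu$. For $x\in S$, the vectors $v=x-b$ and $w=x-b/2$ have norm at most $5/2$. Hence
$$\|v\|+\|w\|-\|v+w\|\ge\frac{\|v\|\|w\|-\langle v,w\rangle}5\ge\frac{\|v\|^2\|w\|^2-\langle v,w\rangle^2}{62.5}=\frac{\|x\|^2\|b\|^2-\langle x,b\rangle^2}{250}.$$
Also $\mathbf E_\nu\langle X,b\rangle^2\le\Phi(\nu)$, because $bb^T\preceq\mathbf E_\nu XX^T$. Therefore $250\,\Gamma(\nu)\ge\frac9{16}\|y_\nu\|^2-\Phi(\nu)$.

Combine this with Lemma 4(ii), Step 1 and the convexity of $\Phi$. For every $\nu$ that is uniform on a subset of $S$, we obtain
$$\|y_\nu\|^2\le C_1\Big(\sum_i\nu_i\psi_i+\Phi(\nu)+\Phi(\mu)\Big),\tag{9}$$
where $C_1$ is a numerical constant that does not depend on $k$.

*Step 3: a random partition.* Let $\gamma_{ij}=\langle x_i,x_j\rangle$ and $t_{ij}=\gamma_{ij}/(\|x_i\|\|x_j\|)$. Partition $S$ by $k$ independent uniformly random hyperplanes through $0$. As in [5], each one separates $x_i$ from $x_j$ with probability $\arccos(t_{ij})/\pi$. The two points thus share a cell with probability $2^{-k}w_{ij}$, where
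$$w_{ij}=\big(1+\tfrac2\pi\arcsin t_{ij}\big)^k\in[0,2^k].$$
Apply (9) to each nonempty cell $I$, multiply by $2^k\mu(I)^2$, sum over the cells and take expectations:
$$\frac1{m^2}\sum_{i,j}w_{ij}\gamma_{ij}\le\frac{C_1}{m^2}\sum_{i,j}w_{ij}\big(\psi_i+\gamma_{ij}^2+\Phi(\mu)\big).\tag{10}$$

Call $(i,j)$ *good* if $|t_{ij}|\le1/(2k)$, and *bad* otherwise. For good pairs $w_{ij}\le2$. The mean value theorem also gives $|w_{ij}-1|\ge k|t_{ij}|/\pi$, so $(w_{ij}-1)\gamma_{ij}\ge k\gamma_{ij}^2/5$. For bad pairs we still have $(w_{ij}-1)\gamma_{ij}\ge0$. By Lemma 3, each $i$ has at most $M$ bad partners. Hence
$$\frac1m\sum_jw_{ij}\le3,\qquad\beta:=\frac1{m^2}\sum_{(i,j)\text{ bad}}\gamma_{ij}^2\le\frac{3M}m .$$
Finally, $\sum_{i,j}\gamma_{ij}=0$, and $\sum_i\mu_i\psi_i\le6\Phi(\mu)$ by Lemma 4(i) and (8). Thus (10) implies
$$\frac k5\big(\Phi(\mu)-\beta\big)\le C_1\big(23\Phi(\mu)+2^k\beta\big).$$
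Choose $k\ge5(23C_1+1)$. Then $\Phi(\mu)\le(k/5+2^kC_1)\,3M/m$. Since $0\le\kappa(\mu)\le6\Phi(\mu)-\eta/2$, we conclude that $m\le C/\eta$.

*Three points.* Let $\delta<2/\sqrt3$. It suffices to find a measure with $\kappa<0$. Suppose that the triangle, possibly degenerate, has an angle of at least $120^\circ$ at $z$. Use the measure from Lemma 2(ii) with $\omega=(\frac12,\frac12)$ and $b\to0$. Then $d(\lambda,\lambda)\ge(2-o(1))b$ and $r(\lambda)\le3b/2$, so $\kappa(\lambda)<0$ for small $b$.

Otherwise, let $y$ be the Fermat point, from which the three directions meet at $120^\circ$, and take $\lambda_i$ proportional to $1/\|x_i-y\|$. Then $y_\lambda=y$ and $\lambda_i\|x_i-y\|=r(\lambda)/3$. The first inequality in (7), which needs no normalization, gives $d(\lambda,\lambda)\ge\frac2{\sqrt3}r(\lambda)$. $\square$

## 3. Branching Inexact Proximal Gradient Method

We now compute the list. After one call, we know the set $V$ of vertices that have a slope within $\delta+LR$ of $g(x^0)$. It contains $x^*$, and it is finite because slopes of distinct vertices are separated. For nonempty $W\subset V$, define the polyhedral function
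$$h^W(x)=\min\{h_\lambda:\ \lambda\text{ is a measure on }W,\ y_\lambda=x\}.$$
Then $h^W\ge h$, with equality on $W$. Our inner routine is a standard accelerated scheme [13], with errors handled in the manner of [12].

**Lemma 6.** *Given $W$, a point $c$ and $A>0$, one can compute with $\lceil2\sqrt{LA}\rceil$ calls a measure $\lambda$ on $W$ and a point $z$ such that, if $x^*\in W$ and $\|x^*-c\|\le\rho$, then*
$$2A\big(f(y_\lambda)+h_\lambda-F^*\big)+\|z-x^*\|^2\le\rho^2+2A\delta\rho+8A^2 .$$

*Proof.* Let $J=\lceil2\sqrt{LA}\rceil$, $a_k=2A(k+1)/(J(J+1))$ and $A_k=\sum_{i<k}a_i$. Then $A_J=A$ and $La_k^2\le A_{k+1}$. Let $w^0=z^0$ be the projection of $c$ onto $\operatorname{conv}W$. For $k<J$ set
$$y^k=\frac{A_kw^k+a_kz^k}{A_{k+1}},\qquad z^{k+1}=\arg\min_x\Big\{a_k\big(\langle g(y^k),x\rangle+h^W(x)\big)+\tfrac12\|x-z^k\|^2\Big\},$$
and $w^{k+1}=(A_kw^k+a_kz^{k+1})/A_{k+1}$.

Let $\hat F=f+h^W$, and let $l$ be the linearization of $f$ at $y^k$. Smoothness and convexity, followed by the optimality of $z^{k+1}$ and (3), give
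$$\begin{aligned}A_{k+1}\hat F(w^{k+1})&\le A_k\hat F(w^k)+a_k(l+h^W)(z^{k+1})+\tfrac12\|z^{k+1}-z^k\|^2\\&\le A_k\hat F(w^k)+a_kF^*+\tfrac12\|z^k-x^*\|^2-\tfrac12\|z^{k+1}-x^*\|^2+a_k\delta\|z^{k+1}-x^*\|.\end{aligned}$$
Define $e_k\ge0$ by $e_k^2=2A_k(\hat F(w^k)-F^*)+\|z^k-x^*\|^2$, and let $e=\max_ke_k$. Summing gives $e^2\le\rho^2+2A\delta e$. Hence $e\le\rho+2A\delta$, and $e_J^2\le\rho^2+2A\delta\rho+4A^2\delta^2$. Return $z^J$ and a measure that attains $h^W(w^J)$. $\square$

**Lemma 7.** *Let $\epsilon=\eta/10$. Given a ball of radius $\rho$, at most $\lceil2\sqrt{L\rho}\rceil$ calls produce at most $\epsilon^{-2}$ balls of radius $\sqrt{1-\epsilon^2}\,\rho$. If the given ball contains $x^*$, so does one of the new balls.*

*Proof.* Take the center as the origin, and let $W=\{x\in V:(1-\epsilon)\rho\le\|x\|\le\rho\}$. The first new ball is centered at $0$ and covers the case $x^*\notin W$. If $W$ is nonempty, apply Lemma 6 with $c=0$ and $A=\epsilon\rho$, and center the second ball at $z$.

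For $X\sim\lambda$, let $U=X/\|X\|$ and take an orthonormal eigenbasis of $\mathbf EUU^T$. For each basis vector $v$ with eigenvalue at least $4\epsilon^2$, add the two balls centered at $\pm\epsilon\rho v$. The matrix has trace $1$, so there are at most $2+1/(2\epsilon^2)\le\epsilon^{-2}$ balls in all.

Suppose that $x^*\in W$ lies outside the second ball. Lemmas 6 and 1(ii) give
$$d(x^*,\lambda)\le(\delta+4.5\epsilon)\rho=(\sqrt2-5.5\epsilon)\rho .$$
Put $u=x^*/\|x^*\|$. By (4), $\|X-x^*\|\ge\sqrt2\,\rho\,(1-\epsilon-|\langle U,u\rangle|)$. Hence $\mathbf E\langle U,u\rangle^2\ge(5.5/\sqrt2-1)^2\epsilon^2\ge8\epsilon^2$.

The eigenvalues below $4\epsilon^2$ contribute at most $4\epsilon^2$ to this expectation. So one of the selected vectors has $\langle v,u\rangle^2\ge4\epsilon^2$, and thus $|\langle v,x^*\rangle|\ge\epsilon\rho$. For the appropriate sign, $\|x^*\mp\epsilon\rho v\|^2\le(1-\epsilon^2)\rho^2$. $\square$

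The method alternates this branching with the test of Lemma 1, which keeps the number of balls bounded. Let $m=3$ if $\delta<2/\sqrt3$, and $m=\lfloor C/\eta\rfloor+1$ otherwise.

**Algorithm 1:** Branching Inexact Proximal Gradient Method

**Data:** $x^0,R,L,\delta$. Form $V$ and set $Z:=\{x^0\}$, $\rho:=R$.

1. **while** $L\rho>\eta/2$ **do**
   - (a) Start from the balls of radius $\rho$ centered at the points of $Z$. Apply Lemma 7 to all current balls, repeatedly, until their common radius $\rho'$ is at most $10^{-6}\eta\rho$.
   - (b) Run Lemma 6 from each center, with $W=V$ and $A=\rho'$. Collect the points $y_\lambda$ in a set $Z'$.
   - (c) While a measure $\lambda$ on $Z'$ has $\kappa(\lambda)<-12\rho'$, call $g(y_\lambda)$ and delete every $z\in Z'$ with $s(z,\lambda)<-12\rho'$.
   - (d) Let $Z$ be a maximal $\rho/4$-separated subset of $Z'$. Set $\rho:=\rho/2$.
2. Let $\mathcal L$ be the set of vertices with a slope within $\sqrt2-\eta/2$ of $g(z)$ for some $z\in Z$.
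3. **while** $|\mathcal L|\ge m$, choose $m$ of its points, call $g$ on the set $Q$ of Theorem 5, and delete the incompatible points.
4. **return** $\mathcal L$.

**Theorem 8.** *Algorithm 1 returns at most $m-1$ points, one of which is $x^*$. It makes at most $C_\eta(1+\sqrt{LR})$ calls, where $C_\eta$ depends only on $\eta$.*

*Proof.* We show that step 1 preserves the relations $\operatorname{dist}_Z(x^*)\le\rho$ and $|Z|\le K$, with $K$ from Lemma 2.

After (a), one ball contains $x^*$. By Lemma 6, its output $z^*$ in (b) satisfies
$$\|z^*-x^*\|\le F(z^*)-F^*\le(9+2\delta)\rho'/2\le6\rho'.$$
By Lemma 1(iii), $z^*$ survives (c). Each call in (c) deletes a point, since $\mathbf E_\lambda s(X,\lambda)=\kappa(\lambda)$. After (d), the distance from $x^*$ to $Z$ is at most $\rho/4+6\rho'\le\rho/2$, in terms of the old radius. If $Z$ had $K$ or more points, Lemma 2(iii) would give a measure with $\kappa\le-\eta\rho/80000<-12\rho'$. This contradicts the termination of (c).

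The number of balls in one pass is therefore bounded in terms of $\eta$. Since $L\rho>\eta/2$, the pass costs $O_\eta(\sqrt{L\rho})$ calls. These costs sum geometrically to $O_\eta(\sqrt{LR})$.

In step 2, some $z\in Z$ has $\|g(z)-\nabla f(x^*)\|\le\delta+L\rho\le\sqrt2-\eta/2$. Thus $x^*\in\mathcal L$, and (5) gives $|\mathcal L|\le2K/\eta$. By Theorem 5, each pass of step 3 costs at most $2^m$ calls and deletes at least one point. It never deletes $x^*$. $\square$

We turn to lower bounds. The second one adapts Nesterov's chain construction [7] to a known $h$ and a sharp minimizer.

**Theorem 9.** *Let $\delta\ge0$ be arbitrary.*

*(i) If $j$ is a positive integer with $2(1-1/j)\le\delta^2$, no method guarantees a list of fewer than $j$ points in $\mathbf R^j$.*

*(ii) A method whose list length is bounded independently of $n$ needs at least $\lfloor\sqrt{LR/300}\rfloor$ calls in the worst case, even with exact gradients.*

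*Proof.* (i) Let $h$ be the indicator of the standard simplex and $f_i(x)=-\sqrt2\,x_i$. On the simplex $\|x-e_i\|\le\sqrt2(1-x_i)$, so $e_i$ is a sharp minimizer of modulus $1$. The constant map $g=-\frac{\sqrt2}j(1,\dots,1)$ has error $\sqrt{2(1-1/j)}$ for every $f_i$. The list must therefore contain every $e_i$.

(ii) By scaling, it suffices to treat $R=2$ and $L=150T^2$ for an integer $T\ge1$. Let $B$ be large. For $\pi\in\{1,\dots,B\}^T$ put
$$x_\pi=T^{-1/2}\sum_{k=1}^Te_{k,\pi_k}+e_\pi,$$
where all the vectors $e_{k,b}$ and $e_\pi$ are orthonormal. Let $h$ be the indicator of $\operatorname{conv}\{x_\pi\}$, a set of diameter at most $2$.

Set $t_0=1$, $t_k(x)=\sqrt T\langle x,e_{k,\pi_k}\rangle$ for $1\le k\le T$, and $c_k=2-k/T$. Define
$$f_\pi(x)=4T\sum_{k=0}^{T-1}\Big(c_kt_k-c_{k+1}t_{k+1}-\frac1{2T}\Big)_+^2+8\Big(t_T-\frac{\langle x,e_\pi\rangle}2-\frac14\Big)_+^2 .$$
This function is convex, and its gradient has Lipschitz constant at most $128T^2+16T+4\le L$. Telescoping gives $\nabla f_\pi(x_\pi)=-2e_\pi$. On $\operatorname{dom}h$ we have $\|x-x_\pi\|\le2(1-\langle x,e_\pi\rangle)$, so (2) holds at $x_\pi$.

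At a feasible point, the $B$ possible values of $t_k$ are nonnegative and sum to $1$. After receiving the $k$-th query, choose $\pi_k$ so that $t_k\le1/(4T)$ at all queries so far. This excludes at most $4T^2$ choices. With this rule, at the $k$-th query the last term of $f_\pi$ and the summands of index at least $k$ have zero gradient. The answer thus depends only on $\pi_1,\dots,\pi_k$.

After $T-1$ calls, at least $B-4T^2$ choices of $\pi_T$ obey the rule and agree with all the answers. They give distinct minimizers, and $B$ is arbitrary. $\square$

**Remark 10.** The analyses in [8, 9] allow a set $X^*$ of weak sharp minima, with $\operatorname{dist}_{X^*}(x)$ in (2). Above the threshold, uniqueness is essential. Let $\delta>1$ and choose $k\ge2$ with $k/(k-1)\le\delta^2$. Consider $f_i(x)=-\delta x_i$ on $\{x\in[0,1]^n:\sum_jx_j\le k\}$, with the common oracle $g=0$.

Given a feasible $x$, raise $x_i$ to $1$ and, if necessary, scale the other coordinates down to sum $k-1$. This reaches an optimal point at distance at most $(1-x_i)\sqrt{k/(k-1)}$. Hence each problem has weak sharp minima of modulus $1$. A point is optimal for at most $k$ of the $n$ problems, so any valid list has at least $n/k$ points.

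**Corollary 11.** *Under (1)–(3), let $\delta\ge\sigma$ and let $\ell$ be the least list length that can be guaranteed in all dimensions. If $\delta\ge\sqrt2\,\sigma$, then $\ell=\infty$. Otherwise, for an absolute constant $C'$,*
$$\Big\lfloor\frac{2\sigma^2}{2\sigma^2-\delta^2}\Big\rfloor\le\ell\le C'\,\frac{2\sigma^2}{2\sigma^2-\delta^2},$$
*and $\ell=2$ exactly when $\delta<2\sigma/\sqrt3$. For fixed $\delta/\sigma\in[1,\sqrt2)$, the number of calls needed to attain these upper bounds is $\Theta(\sqrt{LR/\sigma})$ as $LR/\sigma\to\infty$.*

*Proof.* Divide $F$ by $\sigma$ and combine Theorems 8 and 9. In the normalized problem, $2/(2-\delta^2)\ge1/(\sqrt2\,\eta)$. $\square$

Noisy gradients thus keep exact information about a sharp minimizer up to the level $\sqrt2\,\sigma$. Our bounds concern information only. Algorithm 1 uses full knowledge of $h$, we do not bound its arithmetic cost, and the constants that come from Ramsey's theorem are very large. We leave open whether $\ell$ always equals the lower bound in Corollary 11, and whether $C_\eta$ can be made polynomial in $1/\eta$.
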